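\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ \ }
\newcommand{\done}{\hfill$\square$\par}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF THE GEOMETRIC CHARACTERIZATION\\
OF STRICTLY POSITIVE REAL REGIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Let $a(s)$ be a monic real Hurwitz polynomial of
degree $n$. Wang and Yu proved that the monic real polynomials $b(s)$ of
degree $n-1$ with $\re[b(j\omega)/a(j\omega)]>0$ for all real $\omega$ form a
non-empty, bounded, convex set. We give a proof of a few lines. The set
contains $a'(s)/n$. For each of its members, $a(s)-ts\,b(s)$ is Hurwitz for
all $t<1$, and the signs of the coefficients of this pencil bound $b$ from
both sides. The proof needs neither Hurwitz matrices nor any theorem on
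positive real functions. We also prove the three companion theorems of Wang
and Yu, and illustrate the bounds by two examples.

\section{Introduction}

Strictly positive real (SPR) transfer functions occur in stability and
convergence conditions for nonlinear and adaptive systems. When the
denominator is uncertain, one looks for a single numerator that serves a
whole family. Dasgupta and Bhagwat [2] and Anderson et al.\ [3] studied this
design problem. Wang and Yu [1] approached it through the sets of admissible
numerators in coefficient space (see also [4]). A common numerator of the
same degree is now known to exist for every stable segment of monic
polynomials [5,6]. For stable monic interval families it is guaranteed
exactly up to degree nine [7].

The main theorem of [1], Theorem 2 there and here, says that the monic weak
SPR region of a Hurwitz polynomial is non-empty, bounded and convex. It is
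what confines the design algorithm of [1] to a box. In [1], non-emptiness
comes from inverting a submatrix of a signed Hurwitz matrix and checking a
sign in the solution. For boundedness, $a$ is divided by $b$, the remainder is
required to have degree $n-1$ or $n-2$, and the theorem that SPR and weak SPR
numerators are Hurwitz is quoted twice. Recent proofs of such facts on the
zeros and degrees of numerators use the maximum or minimum principle; see
[6, Lemmas 4.1--4.3], [7, Lemma 2.5] and [8, Lemma 2.3].

This paper removes all of these steps. Non-emptiness follows from the formula
for $a'/a$, and both the lower and the upper bounds follow from the one pencil
$a-tsb$, $t<1$. The only inputs are the factorization of a real polynomial and
the continuity of its roots.

The ingredients have precedents. The sign of $\re(a'/a)$ is the classical step
in the proof of the Gauss--Lucas theorem [9]. Positive realness is commonly
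related to the stability of pencils, such as $a+j\lambda b$ in [10,11] and
$a+\tau b$, $\tau\ge0$, in [6, Lemma 4.1]. Subtracting $ts$ from $a/b$ is the
partial removal of a pole at infinity, familiar from network synthesis, and
the member $t=1$ of our pencil is the remainder used in [1]. Our contribution
is to work on the half-line $t<1$, where the degree never drops and each end
supplies one bound. We have not found this argument in the literature.

We prove all four theorems of [1], with their original numbers. The derivative
also shortens the proof of Theorem 1. For Theorems 3 and 4 we keep the
compactness argument of [1] and state it only once.

\section{Preliminaries}

We use the notation of [1]. Thus $P^n$ is the set of real polynomials of
degree exactly $n$, and $H^n$ consists of those that are Hurwitz, that is,
have all their roots in $\re s<0$. As in [1], the denominator is normalized to
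\[
a(s)=s^n+a_1s^{n-1}+\cdots+a_n\in H^n,\qquad n\ge1 .
\]
The condition imposed on a real polynomial $b$ is
\begin{equation}\label{pos}
\re\frac{b(j\omega)}{a(j\omega)}>0\qquad\text{for all }\omega\in\R .
\end{equation}

\head{Definition 1} The SPR region $\Omega_a$ is the set of all $b\in P^n$
satisfying (\ref{pos}). Its monic members $s^n+x_1s^{n-1}+\cdots+x_n$,
identified with the points $(x_1,\dots,x_n)$, form $\Omega_{1a}\subset\R^n$.

\head{Definition 2} The monic weak SPR region $\Omega^W_{1a}\subset\R^{n-1}$
is the set of all $b(s)=s^{n-1}+x_1s^{n-2}+\cdots+x_{n-1}$ satisfying
(\ref{pos}), identified with the points $(x_1,\dots,x_{n-1})$.

\medskip
We need two textbook properties of polynomials (see, e.g., [11]).

\head{Property 1} A real Hurwitz polynomial with positive leading coefficient
has all its coefficients positive.

Indeed, it is a positive multiple of a product of factors $s+u$ and $s^2+vs+w$
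with $u,v,w>0$.

\head{Property 2} Let $p_t\in P^n$ depend continuously on $t$ in an interval,
and let no $p_t$ vanish on the imaginary axis. If one $p_t$ is Hurwitz, then
all are.

Indeed, at fixed degree the roots vary continuously, so the number of them in
$\re s<0$ is locally constant.

\section{Geometry of the SPR and Weak SPR Regions}

Both $\Omega_{1a}$ and $\Omega^W_{1a}$ are convex, because the left side of
(\ref{pos}) is linear in $b$. If $\lambda_1,\dots,\lambda_n$ are the roots of
$a$, repeated according to multiplicity, then
\begin{equation}\label{log}
\re\frac{a'(j\omega)}{a(j\omega)}
=\sum_{k=1}^n\re\frac1{j\omega-\lambda_k}
=\sum_{k=1}^n\frac{-\re\lambda_k}{|j\omega-\lambda_k|^2}>0
\qquad\text{for all }\omega\in\R .
\end{equation}

\head{Theorem 1} For monic $a\in H^n$, the convex set
$\Omega_{1a}\subset\R^n$ is non-empty, unbounded and open.

\head{Proof} By (\ref{log}), it contains the ray $a+ta'$, $t\ge0$, so it is
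non-empty and unbounded. If $b\in\Omega_{1a}$, the left side of (\ref{pos}) is
continuous, positive, and tends to $1$ as $|\omega|\to\infty$. It therefore
has a lower bound $\mu>0$. The functions $|\omega^k/a(j\omega)|$, $0\le k<n$,
have a common upper bound $M$. So (\ref{pos}) persists when each $x_k$ changes
by less than $\mu/(nM)$. \done

\medskip
The main theorem comes next. Its proof does not use Theorem 1.

\head{Theorem 2} For monic $a\in H^n$, the convex set
$\Omega^W_{1a}\subset\R^{n-1}$ is non-empty and bounded. More precisely, it
contains $a'/n$ and lies in the box $0\le x_k\le a_k$, $k=1,\dots,n-1$.

\head{Proof} The polynomial $a'/n$ is monic of degree $n-1$, so it belongs to
$\Omega^W_{1a}$ by (\ref{log}).

Given $b\in\Omega^W_{1a}$ and $t\in\R$, put
\[
p_t(s)=a(s)-ts\,b(s)=(1-t)s^n+\sum_{k=1}^{n-1}(a_k-tx_k)s^{n-k}+a_n .
\]
No $p_t$ has a root $j\omega$ on the imaginary axis. Otherwise
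$jt\omega\,b(j\omega)/a(j\omega)=1$, so $b(j\omega)/a(j\omega)$ would be purely
imaginary, contrary to (\ref{pos}). For $t<1$ the leading coefficient $1-t$ is
positive, and $p_0=a$ is Hurwitz. By Property 2, $p_t$ is Hurwitz for all
$t<1$. By Property 1,
\[
a_k-tx_k>0\qquad\text{for all }t<1 .
\]
Letting $t\to-\infty$ gives $x_k\ge0$, and letting $t\to1$ gives $x_k\le a_k$.
\done

\head{Remark 1} The proof in [1] records along the way that $x_k>0$ for all
$k$, and $x_k<a_k$ for $k\ge2$. These strict inequalities are not part of the
theorem and are not used below, but the same pencil gives them.

By Rouch\'e's theorem, each root of a nonzero limit of polynomials of degree
$n$ is a limit of their roots. Hence $sb=\lim_{t\to-\infty}p_t/(-t)$ and
$p_1=\lim_{t\uparrow1}p_t$ have no root in $\re s>0$. Neither $b$ nor $p_1$
vanishes on the imaginary axis, so both are Hurwitz or constant. Property 1
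gives $x_k>0$. Since $p_1(0)=a_n>0$, it also gives $a_k-x_k>0$ whenever
$n-k\le\deg p_1$.

It remains to see that $\deg p_1\ge n-2$ when $n\ge3$. If not, then $x_1=a_1$
and $x_2=a_2$, so for all $t<1$
\[
\frac{p_t(s)}{1-t}=s^n+a_1s^{n-1}+a_2s^{n-2}+\cdots+\frac{a_n}{1-t}\in H^n .
\]
The factors $s+u$ and $s^2+vs+w$ of this polynomial have positive
coefficients, which forces $u\le a_1$ and $w\le a_2$. Its constant term is
thus at most $\max(1,a_1,a_2)^n$. This is impossible as $t\uparrow1$.

\medskip
The last two theorems are instances of one perturbation argument, taken from
[1].

\head{Lemma 1} Let $b$ satisfy (\ref{pos}), and let $d$ be a real polynomial
with $\re[d(j\omega)/a(j\omega)]\ge0$ for all $|\omega|\ge\omega_0$. Then
$b+\varepsilon d$ satisfies (\ref{pos}) for all sufficiently small
$\varepsilon>0$.

\head{Proof} For $|\omega|\ge\omega_0$, every $\varepsilon>0$ works. On the
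compact interval $|\omega|\le\omega_0$, the function $\re(b/a)$ has a positive
minimum and $\re(d/a)$ is bounded. \done

\head{Theorem 3} For monic $a\in H^n$, if
$(x_1,\dots,x_{n-1})\in\Omega^W_{1a}$, then
$(x_1-\varepsilon,\dots,x_{n-1}-\varepsilon)\in\Omega^W_{1a}$ for all
sufficiently small $\varepsilon>0$.

\head{Proof} For $n=1$ there is nothing to prove. For $n\ge2$, apply Lemma 1
to $d=-(s^{n-2}+\cdots+1)$, for which $\omega^2d(j\omega)/a(j\omega)\to1$ as
$|\omega|\to\infty$. \done

\head{Theorem 4} For monic $a\in H^n$, if $b\in\Omega^W_{1a}$ and
$\alpha\in P^n$ is monic, then $b+\varepsilon\alpha\in\Omega_a$ for all
sufficiently small $\varepsilon>0$.

\head{Proof} The polynomial $b+\varepsilon\alpha$ has degree $n$. Apply
Lemma 1 to $d=\alpha$, for which $d(j\omega)/a(j\omega)\to1$ as
$|\omega|\to\infty$. \done

\section{Application to Robust SPR Design}

Let $a^{(1)},\dots,a^{(m)}\in H^n$ be monic, with $n\ge2$, and put
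\[
W=\bigcap_{i=1}^m\Omega^W_{1a^{(i)}},\qquad
D=\Big\{x\in\R^{n-1}:\ 0<x_k<\min_i a^{(i)}_k,\ \ k=1,\dots,n-1\Big\}.
\]
The design procedure of [1] searches a grid on $D$ for a point $b\in W$ and
returns $\varepsilon s^n+b$. By Theorem 4, this polynomial lies in every
$\Omega_{a^{(i)}}$ when $\varepsilon>0$ is small. The set $W$ may be empty.
When it is not, the following form of an observation in [1] shows that the
search succeeds.

\head{Corollary 1} If $W$ is non-empty, then $W\cap D$ contains an open ball.
Hence every sufficiently fine grid on $D$ meets $W$.

\head{Proof} By Theorems 2 and 3, some $b\in W$ has $x_1<a_1^{(i)}$ for all
$i$. Fix $i$ and write $a=a^{(i)}$. The expansion
$b(s)/a(s)=s^{-1}+(x_1-a_1)s^{-2}+O(s^{-3})$ at infinity gives
\[
(1+\omega^2)\re\frac{b(j\omega)}{a(j\omega)}\longrightarrow a_1-x_1>0
\qquad(|\omega|\to\infty).
\]
The function on the left therefore has a positive lower bound on $\R$. The
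functions $(1+\omega^2)|\omega^k/a(j\omega)|$, $0\le k\le n-2$, are bounded.
As in Theorem 1, it follows that $b$ is an interior point of $\Omega^W_{1a}$.
This holds for every $i$, so $W$ contains an open ball. By Theorem 2 the ball
lies in the closure of the box $D$, and hence in $D$. \done

\head{Example 1} Let $a=s^2+a_1s+a_2\in H^2$ and $b=s+x_1$. Then
\[
\re[b(j\omega)a(-j\omega)]=(a_1-x_1)\omega^2+a_2x_1 ,
\]
so $\Omega^W_{1a}=(0,a_1]$. The point $a'/2$ is the midpoint of this interval,
and the box of Theorem 2 is its closure.

\head{Example 2} Let $n\ge2$, take any monic $b\in H^{n-1}$, and put
$a=(s+\delta)b$ with $\delta>0$. Then $b/a=1/(s+\delta)$, so
$b\in\Omega^W_{1a}$. With $x_0=1$,
\[
\frac{x_k}{a_k}=\frac{x_k}{x_k+\delta x_{k-1}},\qquad k=1,\dots,n-1 .
\]
These ratios tend to $1$ as $\delta\to0$ and to $0$ as $\delta\to\infty$. So
neither constant in the bound $0\le x_k/a_k\le1$ can be improved uniformly
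in $a$, for any $n$ and $k$.

\section*{References}

\begin{enumerate}
\renewcommand{\labelenumi}{[\arabic{enumi}]}

\item L. Wang and W. Yu, Geometric characterization of strictly positive real
regions and its applications, arXiv:math/0202240, 2002.

\item S. Dasgupta and A. S. Bhagwat, Conditions for designing strictly
positive real transfer functions for adaptive output error identification,
{\it IEEE Trans. Circuits and Systems,} {\bf 34:} 731--736, 1987.

\item B. D. O. Anderson, S. Dasgupta, P. Khargonekar, F. J. Kraus and
M. Mansour, Robust strict positive realness: characterization and
construction, {\it IEEE Trans. Circuits and Systems,} {\bf 37:} 869--876,
1990.

\item L. Wang and W. Yu, Complete characterization of strictly positive real
regions and robust strictly positive real synthesis method, {\it Science in
China, Series E,} {\bf 43:} 97--112, 2000.

\item W. Yu, L. Wang and J. Ackermann, Robust strictly positive real synthesis
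for polynomial families of arbitrary order, {\it Science in China, Series F,}
{\bf 47:} 475--489, 2004.

\item Z. Xiong, T. Xu, X. Ji, G. Dou, L. Wang and W. Yu, An alternative proof
of the SPR synthesis theorem for polynomial segments of arbitrary order,
arXiv:2611.09940.

\item T. Xu, G. Dou, X. Ji, Z. Xiong, L. Wang and W. Yu, Sharp order
thresholds for robust strictly positive real synthesis of interval
polynomials, arXiv:2612.43486.

\item X. Xin and Y. Pan, Common strictly positive real numerators for interval
polynomials with an uncertain leading coefficient, arXiv:2612.49883.

\item M. Marden, {\it Geometry of Polynomials,} 2nd ed., American Mathematical
Society, Providence, 1966.

\item H. Chapellat, M. Dahleh and S. P. Bhattacharyya, On robust nonlinear
stability of interval control systems, {\it IEEE Trans. Automatic Control,}
{\bf 36:} 59--67, 1991.

\item S. P. Bhattacharyya, H. Chapellat and L. H. Keel, {\it Robust Control:
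The Parametric Approach,} Prentice Hall, 1995.

\end{enumerate}

\end{document}
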